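\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Trim}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Confidence Bands for Functional Time Series with\\ Irregular Missingness, and a Sharp Dependence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
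\maketitle

\begin{abstract}
Sensor records are often modelled as a time series of $N$ curves with gaps. In this setting, Bastian and Kutta (2026) constructed simultaneous confidence bands of width $O(N^{-1/2})$ for a H\"older continuous mean. They assume four moments of the supremum norm, geometrically decaying dependence, and stationary missingness that is itself weakly dependent and H\"older continuous in mean square. We construct a bootstrap band with the same order of width and asymptotically exact coverage under weaker conditions. The missingness pattern only has to be independent of the noise and to leave a fixed positive fraction of the curves observed at every grid point. The noise needs two pointwise moments and a positive long-run variance at one point. Its physical dependence coefficients, measured in a mean-square H\"older norm, must have tail sums of order $o(w)$ for an explicit rate $w$. This rate is sharp: at confidence levels above $1/2$, bands of parametric width that are valid uniformly over the models with tail sums bounded by $v$ exist if and only if $v=O(w)$. In this generality the pointwise mean of the available data cannot serve as the centre of the band. Our estimator instead adds up trimmed means of increments along a forest built from the observed pattern.
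\end{abstract}

\section{Introduction}

This article concerns inference for the mean of a functional time series $X_1(\cdot),\dots,X_N(\cdot)$ whose curves are observed only in part. Daily profiles recorded by a sensor are the standard example. The gaps in such records have many causes. Single readings are lost in transmission, maintenance follows a fixed schedule, and an occasional repair takes weeks. It is hard to justify a stochastic model for all of these. On the other hand, the analyst knows exactly where the gaps are, so one may hope to do without such a model.

Most methods for partially observed curves start from the available-case mean, which averages at each argument the curves observed there; see \citet{kraus}. Simultaneous confidence bands (SCBs) for fully observed time series are usually derived from a functional central limit theorem, as in \citet{dka}, and \citet{liebl:reimherr} give bands that apply to smooth fragments. For partially observed time series, SCBs were obtained by \citet{sun} with independent missingness indicators, and by \citet{bk}, henceforth BK, with dependent ones. Theorem 2.3 of BK interpolates confidence intervals around the available-case mean on a grid of polynomial size and reaches the width $O(N^{-1/2})$. It assumes a fourth moment of the supremum norm of the noise and a long-run variance bounded away from zero. It also requires both the noise and the missingness indicators to be stationary, geometrically weakly dependent and H\"older continuous in mean square. \citet{bastian} has since lowered the moment order of the supremum norm to $2+\delta$ for independent, fully observed curves.

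Our first contribution is that \textit{we construct an asymptotically exact SCB of width $O_{\PR}(N^{-1/2})$ for every missingness pattern that is independent of the noise and leaves a fixed positive fraction of the curves observed at each grid point} (Theorem \ref{thm:main}). The pattern needs no stationarity, weak dependence or continuity. We retain H\"older conditions on the mean and, in mean square, on the stationary noise. But two pointwise moments suffice, the long-run variance has to be positive at one point only, and dependence may decay polynomially or more slowly, depending on the H\"older exponents. A new estimator is unavoidable here: under these conditions, bands of parametric width around the available-case mean can have coverage tending to zero, even for independent Gaussian noise (Proposition \ref{prop:fail}).

Second, \textit{we determine how much serial dependence is compatible with uniformly valid bands of parametric width under two moments} (Theorem \ref{thm:sharp}). Let $\gamma\le1$ be the H\"older exponent of the mean and $\vartheta$ the mean-square H\"older exponent of the noise. The critical rate for the tail sums of the dependence coefficients is
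\begin{equation}\label{e:w}
w(m):=\begin{cases}
m^{-(1-2\vartheta)/(4\gamma)}, & \vartheta<1/2,\\
1/\log m, & \vartheta=1/2,\\
1, & \vartheta>1/2,
\end{cases}\qquad m\ge2 .
\end{equation}
Our bootstrap band is exact when the tail sums are $o(w)$, and our estimator has parametric risk when they are $O(w)$. Over a class defined by a bound that is not $O(w)$, no band of level above $1/2$ has parametric width, even if the curves are fully observed.

Third, \textit{we show that under the assumptions of BK the added generality costs arbitrarily little width} (Theorem \ref{thm:regular}). For a large value of one fixed tuning parameter, our critical value is asymptotically as close as desired to the one belonging to the Gaussian limit of the available-case mean. The latter is never larger than the critical value of BK, and it can be much smaller.

Section \ref{sec:math} contains the construction, the results and a discussion of related work. All proofs are given in the Supplement. The article is theoretical, and we do not study the choice of tuning parameters in finite samples.

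\subsection{Notation}

For a function $f$ on $[0,1]$ we write $|f|_\infty=\sup_t|f(t)|$. The Euclidean norm of a vector is $|z|_2$, the $L^\nu$-norm of a random variable is $\|Z\|_\nu$, and $|I|$ is the cardinality of a set. The \emph{cells of level $k$} are the intervals $[j2^{-k},(j+1)2^{-k})$, $0\le j<2^k$. The \emph{width} of a band is the supremum over $t$ of the length of its interval at $t$.

\section{Mathematical Theory}\label{sec:math}

We construct the band in Section \ref{sec:band} and show in Section \ref{sec:sharp} that the rate \eqref{e:w} is critical. Section \ref{sec:compare} compares the band with those based on the available-case mean.

\subsection{Simultaneous confidence bands under irregular missingness}\label{sec:band}

The data follow the model
\begin{equation}\label{e:model}
X_i(t)=\mu(t)+\varepsilon_i(t),\qquad \varepsilon_i(t)=G(t,\mathcal F_i),\qquad \mathcal F_i=(\dots,\eta_{i-1},\eta_i),
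\end{equation}
where the $\eta_i$, $i\in\Z$, are i.i.d.\ and each $\varepsilon_i(t)$ is centered and square integrable. We see $X_i(t)$ if the indicator $O_i(t)\in\{0,1\}$ equals one. Only values on the grid $\cT_N:=\{j2^{-J}:0\le j<2^J\}$ are used, where $J=J_N$. Put
\[
I(t):=\{1\le i\le N:O_i(t)=1\},\qquad \hat N(t):=|I(t)|,\qquad n_*:=\min_{t\in\cT_N}\hat N(t).
\]

We measure dependence as in \citet{wu}. Let $\varepsilon_i'$ be obtained from $\varepsilon_i$ by replacing $\eta_0$ with an independent copy. For a fixed $\vartheta\in(0,1]$ and $i\ge0$, define
\begin{equation}\label{e:delta}
\delta(i):=\sup_t\|\varepsilon_i(t)-\varepsilon_i'(t)\|_2+\sup_{s\ne t}\frac{\|\varepsilon_i(t)-\varepsilon_i(s)-\varepsilon_i'(t)+\varepsilon_i'(s)\|_2}{|t-s|^\vartheta}
\end{equation}
and $\Theta(m):=\sum_{i\ge m}\delta(i)$. The long-run covariance is $\sigma(s,t):=\sum_{h\in\Z}\Cov(\varepsilon_0(s),\varepsilon_h(t))$, and $\sigma^2(t):=\sigma(t,t)$. Our assumptions are as follows.

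\begin{enumerate}
\item[(H1)] (Continuity) For some $\gamma\in(0,1]$ and $H<\infty$, $|\mu(t)-\mu(s)|\le H|t-s|^\gamma$ for all $s,t$.
\item[(H2)] (Weak dependence) $\Theta(0)<\infty$ and $\Theta(m)=o(w(m))$, with $w$ from \eqref{e:w}.
\item[(H3)] (Missingness) The family of indicators is independent of the noise, and $\PR(n_*\ge cN)\to1$ for some $c\in(0,1]$.
\item[(H4)] (Long-run variance) $\sigma^2(t_0)>0$ for some $t_0\in[0,1]$.
\end{enumerate}

Let $\Lambda(j):=\sum_{k=0}^j2^{k(1/2-\vartheta)}$. We call the grid \emph{admissible} if $J_N$ is nondecreasing, $\sup_N(J_{2N}-J_N)<\infty$, and
\begin{equation}\label{e:grid}
\sqrt N\,2^{-\gamma J_N}\to0,\qquad \Lambda(J_N)\,\Theta(N)\to0 .
\end{equation}

\begin{rem}(Discussion of the assumptions)
Admissible grids always exist under (H2). Indeed, $J_N^\circ:=\lceil(2\gamma)^{-1}\log_2N\rceil$ satisfies $\Lambda(J_N^\circ)\asymp1/w(N)$, and $\Lambda(j+1)\le3\Lambda(j)$. So one can let $J_N-J_N^\circ$ increase to infinity sufficiently slowly.

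For a concrete case, suppose that $\delta(i)=O((1+i)^{-\beta})$ with
\[
\beta>1+\frac{(1-2\vartheta)_+}{4\gamma}.
\]
Then (H2) holds, and $J_N=\lceil C^*\log_2N\rceil$ is admissible whenever $C^*>1/(2\gamma)$ and $C^*(1/2-\vartheta)_+<\beta-1$. Under geometric decay, or under (H2) with $\vartheta\ge1/2$, every $C^*>1/(2\gamma)$ is allowed. For $\vartheta>1/2$, (H2) is just summability of $\delta$.

We assume neither continuous noise paths nor any moment of $|\varepsilon_i|_\infty$. As in BK, the user needs lower bounds for the H\"older exponents. For $\vartheta<1/2$ the choice of the grid also uses a bound on the decay of $\Theta$.
\end{rem}

\begin{ex}(Missingness schemes)
The following schemes satisfy (H3) on every admissible grid, provided they are independent of the noise.

(a) Any deterministic schedule, possibly changing with $N$, that observes each argument at least $cN$ times.

(b) Independent loss of single readings, with loss probabilities bounded away from one. This follows from Hoeffding's inequality and a union bound, since admissible grids have polynomial size.

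(c) Any stationary ergodic scheme in which each $t$ has a neighbourhood that is observed entirely with positive probability. To see this, cover $[0,1]$ by finitely many such neighbourhoods and apply the ergodic theorem to each. No rate of dependence is involved, so outages may have long memory.
\end{ex}

We now describe the method. If two nearby arguments $s,t$ are observed on different sets of curves, the available-case means at $s$ and $t$ have quite different errors, however smooth the noise is. The increment $\mu(t)-\mu(s)$ is estimated much more accurately from the curves observed at \emph{both} points. A given pair may have no such curves. But among more than $2/c$ points some pair has many, and this turns out to be enough. The construction has three steps.

\medskip
\textit{I) The forest.} Call two grid points $s,t$ \emph{linked} if
\[
|I(s)\cap I(t)|\ge n_*^2/(2N).
\]
Fix an integer $k_0\ge0$ and put $\cA_{k_0-1}:=\emptyset$. For $k=k_0,\dots,J$ we obtain $\cA_k\supset\cA_{k-1}$ as follows. In each cell of level $k$, start by selecting the points of $\cA_{k-1}$ in that cell. Then scan its other grid points from left to right, and select each one that is not linked to an already selected point of the cell.

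Every grid point outside $\cA_k$ is then linked to a point of $\cA_k$ in the same cell of level $k$. In particular $\cA_J=\cT_N$. The points of $\cE_k:=\cA_k\setminus\cA_{k-1}$ have \emph{level} $k$, and those of level $k_0$ are the \emph{roots}. For $u\in\cE_k$ with $k>k_0$, the \emph{parent} $u^-$ is the leftmost point of $\cA_{k-1}$ that is linked to $u$ and lies in the same cell of level $k-1$. Define
\[
(I_u,\ \nabla_uf):=\begin{cases}
\big(I(u),\ f(u)\big), & u\text{ a root},\\
\big(I(u)\cap I(u^-),\ f(u)-f(u^-)\big), & \text{otherwise},
\end{cases}
\]
and $n_u:=|I_u|$. Thus $\nabla_uX_i$ is observed for all $i\in I_u$. Let $\Pi(t)$ consist of $t$ and its ancestors. It contains at most one point of each level, and
\begin{equation}\label{e:telescope}
f(t)=\sum_{u\in\Pi(t)}\nabla_uf,\qquad t\in\cT_N .
\end{equation}

\textit{II) The estimator.} Fix an even integer $L\ge0$ with $L+2>1/\vartheta$, and set $M_k:=2L+1+J-k$. For $u\in\cE_k$ let $\ell_u:=\lfloor n_u/M_k\rfloor$. Split the first $M_k\ell_u$ elements of $I_u$, in their natural order, into $M_k$ groups of size $\ell_u$, and average $\nabla_uX_i$ over each group. Discard the $L$ largest and the $L$ smallest averages, and let $\hat\theta_u$ be the mean of the remaining ones. Our estimator is
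\begin{equation}\label{e:est}
\tilde\mu(t):=\sum_{u\in\Pi(t)}\hat\theta_u,\qquad t\in\cT_N .
\end{equation}
It is interpolated linearly between grid points and is constant to the right of the last one.

\medskip
\textit{III) The critical value.} Split $\{1,\dots,N\}$ into consecutive blocks $D_1,\dots,D_{M_0}$ whose lengths differ by at most one, and put
\[
R_{u,b}:=\sum_{i\in D_b\cap I_u}(\nabla_uX_i-\hat\theta_u),\qquad b=1,\dots,M_0 .
\]
For a vector $z$, let $z^\circ$ arise by setting $L$ entries of largest modulus to zero. With i.i.d.\ standard normal multipliers $g_b$, independent of the data, define
\[
V_u^*:=\frac{\sqrt N}{n_u}\sum_{b=1}^{M_0}g_bR^\circ_{u,b},\qquad
T_N^*:=\max_{t\in\cA_{\lfloor J/2\rfloor}}\Big|\sum_{u\in\Pi(t)}V_u^*\Big| .
\]
Let $\hat q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $T_N^*$ given the data. The band is
\begin{equation}\label{e:band}
\hat C^\pm(t):=\tilde\mu(t)\pm\hat q_{1-\alpha}N^{-1/2},\qquad t\in[0,1].
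\end{equation}
If $J<2k_0$ or some $\ell_u$ is zero, these objects may be defined arbitrarily. Under our assumptions this has probability tending to zero.

\begin{theo}\label{thm:main}
Suppose that (H1)--(H4) hold and that the grid is admissible. Then, for every $\alpha\in(0,1)$ and every fixed $k_0\ge0$,
\[
\PR\big(\hat C^-(t)\le\mu(t)\le\hat C^+(t)\ \text{for all }t\in[0,1]\big)\to1-\alpha .
\]
Moreover, $\PR(\hat q_{1-\alpha}\le C_0\Theta(0))\to1$ for a constant $C_0=C_0(\alpha,c,\vartheta,L,k_0)$. Both limits also hold conditionally on the indicators, uniformly over all patterns with $n_*\ge cN$.
\end{theo}

The process $\sqrt N(\tilde\mu-\mu)$ need not converge in distribution, even at a single point, because the pattern need not settle down. The bootstrap follows its law along every subsequence.

\subsection{Characterizing the admissible dependence}\label{sec:sharp}

Fix $\gamma,\vartheta,c\in(0,1]$ and a positive nonincreasing sequence $v=(v(m))_{m\ge0}$. Let $\mathcal M_N(v)$ be the class of models \eqref{e:model} in which
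\begin{itemize}
\item (H1) holds with $H=1$, and $\Theta(m)\le v(m)$ for all $m\ge0$;
\item the indicators are independent of the noise, and $\hat N(t)\ge cN$ for all $t$.
\end{itemize}

\begin{theo}\label{thm:sharp}
For every $\alpha\in(0,1/2)$ the following statements are equivalent.
\begin{itemize}
\item[i)] $v(m)=O(w(m))$.
\item[ii)] The estimator \eqref{e:est} with $J=J_N^\circ$ satisfies $\sup_{\mathcal M_N(v)}\E|\tilde\mu-\mu|_\infty=O(N^{-1/2})$.
\item[iii)] There are bands $\mathcal C_N$, computed from the observed data, such that
\begin{gather*}
\liminf_{N\to\infty}\inf_{\mathcal M_N(v)}\PR\big(\mu(t)\in\mathcal C_N(t)\text{ for all }t\big)\ge1-\alpha,\\
\lim_{A\to\infty}\limsup_{N\to\infty}\sup_{\mathcal M_N(v)}\PR\big(\operatorname{width}(\mathcal C_N)\ge AN^{-1/2}\big)=0 .
\end{gather*}
\end{itemize}
If i) fails, then iii) already fails on the subclass of fully observed models whose noise is continuous and uniformly bounded and has long-run variance bounded away from zero.
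\end{theo}

\begin{rem}(Smoothness and dependence)
BK observe that under geometric dependence rougher noise does not call for more moments. Theorem \ref{thm:sharp} shows that two moments suffice for every $\vartheta$, and that it is then the dependence that has to be traded against smoothness. The obstruction is a narrow bump in the noise that stays at one random location throughout the sample, so that it cannot be told apart from a bump in $\mu$. At the boundary $\Theta\asymp w$ we obtain conservative bands from ii), with a constant depending on $v$. We do not claim that the bootstrap is exact there.
\end{rem}

\subsection{Comparison with the available-case mean}\label{sec:compare}

Let $\hat\mu(t):=\hat N(t)^{-1}\sum_{i\in I(t)}X_i(t)$. This estimator cannot replace $\tilde\mu$ in Theorem \ref{thm:main}, however the critical value is chosen.

\begin{prop}\label{prop:fail}
Let $\mu$ satisfy (H1), and let $\varepsilon_i(t)=\zeta_i$ with i.i.d.\ standard normal $\zeta_i$. Let $B_{i,j}$ be independent Bernoulli$(1/2)$ variables, independent of the noise. Put $O_i(t)=B_{i,j}$ for $2^{-j-1}<t\le2^{-j}$, $j\ge0$, and $O_i(0)=B_{i,0}$. Then (H1)--(H4) hold on every admissible grid, but
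\[
\sqrt N\max_{t\in\cT_N}|\hat\mu(t)-\mu(t)|\to\infty\quad\text{in probability}.
\]
Hence every band of width $O_\PR(N^{-1/2})$ that contains $\hat\mu$ on the grid has coverage tending to zero.
\end{prop}

We turn to the setting of BK. There the sequences $(\varepsilon_i)$ and $(O_i)$ are independent, and both are generated by filters as in \eqref{e:model}. With $\pi(t):=\E O_i(t)$ and some $\chi\in(0,1)$, their conditions are:
\begin{enumerate}
\item[(A)] $\E|\varepsilon_1|_\infty^4<\infty$;
\item[(B)] $\mu$ and $\pi$ are $\vartheta$-H\"older, and $\pi>0$;
\item[(C)] $\sup_t\|\varepsilon_i(t)-\varepsilon_i'(t)\|_3=O(\chi^i)$, and likewise for $O_i$;
\item[(D)] the second supremum in \eqref{e:delta} is $O(\chi^i)$, and likewise for $O_i$;
\item[(E)] $\inf_t\sigma^2(t)>0$.
\end{enumerate}
BK state (D) for $i\ge1$. We read it as including $i=0$, as their proof requires. Without this lag the model of Proposition \ref{prop:fail} would satisfy (A)--(E).

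Let $\bar W$ be the centered Gaussian process with
\begin{equation}\label{e:Wbar}
\Cov(\bar W(s),\bar W(t))=\frac1{\pi(s)\pi(t)}\sum_{h\in\Z}\E[O_0(s)O_h(t)]\,\Cov(\varepsilon_0(s),\varepsilon_h(t)).
\end{equation}
This is the long-run covariance of $O_i\varepsilon_i/\pi$. It is the one relevant to $\hat\mu$, because $\hat\mu-\mu=\hat N^{-1}\sum_iO_i\varepsilon_i$. BK calibrate their band with the Gaussian process $W$ that has the long-run covariance of $O_iX_i/\pi$. We write $\bar q_{1-\alpha}$ and $q^{\rm BK}_{1-\alpha}$ for the $(1-\alpha)$-quantiles of $|\bar W|_\infty$ and $|W|_\infty$.

\begin{theo}\label{thm:regular}
Suppose that (A)--(E) hold, and let $J_N=\lceil C^*\log_2N\rceil$ with $C^*>1/(2\vartheta)$. Then the assumptions of Theorem \ref{thm:main} hold with $\gamma=\vartheta$, the processes $\bar W$ and $W$ have continuous versions, and $\bar q_{1-\alpha}\le q^{\rm BK}_{1-\alpha}$. Furthermore, for every $\epsilon>0$ and every sufficiently large fixed $k_0$,
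\[
\PR\big(|\hat q_{1-\alpha}-\bar q_{1-\alpha}|>\epsilon\big)\to0 .
\]
\end{theo}

The two quantiles can be far apart. Take $\mu\equiv\mu_0$, $\varepsilon_i\equiv\zeta_i$ and $O_i\equiv B_{i,0}$, with the variables of Proposition \ref{prop:fail}. Then $\Var\bar W(t)=2$ and $\Var W(t)=2+\mu_0^2$. In this example the band of BK is too wide by the factor $(1+\mu_0^2/2)^{1/2}$.

\begin{rem}(Related approaches)
Interpolation from a polynomial grid and the form of the coefficients \eqref{e:delta} are taken from BK. The idea of estimating means uniformly by adding robust estimates of increments along a chain is that of \citet{bartl}, who prove error bounds for independent, fully observed data. Medians of block means and trimmed means are standard robust estimators; see \citet{lugosi}. \citet{liebl:rameseder} recover the mean of partially observed curves by integrating mean derivatives, in order to remove the bias caused by systematic missingness. Block multipliers for maxima are used, for example, by \citet{zhang:cheng}. To our knowledge, the new elements here are the selection of the chain from the missingness pattern, the exact calibration uniformly over patterns, and the threshold \eqref{e:w}.

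Gaussian approximations for maxima under polynomial physical dependence are given by \citet{zhang:wu} and, with optimal rates under moments of logarithmically growing order, by \citet{jpw}. They concern sample means. By Proposition \ref{prop:fail}, applying any such approximation to $\hat\mu$ cannot give Theorem \ref{thm:main}.

For fully observed curves, \citet{bastian} and the supplement of BK replace mean-square H\"older continuity by boundedness of the Gaussian limit. This is weaker than our regularity condition, while their moment and dependence conditions are stronger. Our theorems therefore do not contain those two results.
\end{rem}

\newpage
\appendix
\section{Supplementary Material}

Fix an exponent $\nu\in(1/\vartheta,L+2)$, say the midpoint; note that $\nu>1$. Unless stated otherwise, constants $C$ depend only on $c,\vartheta,L$. For $z\in\R^M$ with $M\ge2L+1$, let $\Tr(z)$ be the sum of the entries that remain after deleting the $L$ largest and the $L$ smallest, and put
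\[
\Phi(z):=|\Tr(z)|+|z^\circ|_2 .
\]
For a centered variable $\xi_i=g(\mathcal F_i)$ we write $\xi_i^{[m]}:=\E[\xi_i\mid\eta_{i-m+1},\dots,\eta_i]$, with $\xi_i^{[0]}:=0$. Two elementary lemmas on these objects are proved in Section \ref{sec:aux} and used throughout.

\subsection{Proofs: Maximal inequalities and Gaussian approximations}\label{sec:approx}

In this section the pattern is deterministic, may depend on $N$, and satisfies $n_*\ge cN$. We assume $\Theta(0)<\infty$, and the grid is either admissible or given by $J_N^\circ$. In both cases $J_N\asymp\log N$. We take $N$ so large that $c^2N/2\ge M_0$ and $J\ge2k_0$. Define
\[
V_u:=\sqrt N(\hat\theta_u-\nabla_u\mu),\qquad
\bar V_u:=\frac{\sqrt N}{n_u}\sum_{i\in I_u}\nabla_u\varepsilon_i,\qquad
m_k:=\Big\lceil\frac{c^2N}{4M_k}\Big\rceil .
\]
By \eqref{e:telescope}, $\sqrt N(\tilde\mu(t)-\mu(t))=\sum_{u\in\Pi(t)}V_u$ on the grid. Put $\rho_{k_0}:=1$ and $\rho_k:=2^{-(k-1)\vartheta}$ for $k>k_0$. For $u\in\cE_k$, the dependence coefficients of the sequence $(\nabla_u\varepsilon_i)$ are at most $\rho_k\delta(i)$.

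The first lemma is a version of the counting argument of \citet{corradi}. It contains all that we need to know about the pattern.

\begin{lem}\label{lem:forest}
For all $u$ and $k$ we have $n_u\ge c^2N/2$ and $|\cA_k|\le2^{k+1}/c$.
\end{lem}
\begin{proof}
The first bound follows from the definition of a link, and from $n_u\ge n_*$ for roots. By induction on $k$, no two points of $\cA_k$ in the same cell of level $k$ are linked. Let $t_1,\dots,t_r$ be the points of $\cA_k$ in one such cell, and choose $I_j\subset I(t_j)$ with $|I_j|=n_*$. The Cauchy--Schwarz inequality gives
\[
\frac{r^2n_*^2}N\le\sum_{i=1}^N\Big(\sum_{j=1}^r\mathbf 1\{i\in I_j\}\Big)^2=\sum_{j,j'}|I_j\cap I_{j'}|\le rn_*+\frac{r^2n_*^2}{2N}.
\]
Hence $r\le2N/n_*\le2/c$.
\end{proof}

\begin{lem}\label{lem:max}
Let $\beta_k:=\rho_k\{2^{k/\nu}\Theta(0)+2^{k/2}\Theta(m_k)\}$. Then
\[
\E\max_{u\in\cE_k}|V_u|\le C\beta_k\quad(k_0\le k\le J),\qquad
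\E\max_{u\in\cE_k}|V_u^*|\le C\beta_k\quad(k_0\le k\le J/2).
\]
\end{lem}
\begin{proof}
Fix $u\in\cE_k$. Let $B_1,\dots,B_M$ be either the groups defining $\hat\theta_u$ or, if $k\le J/2$, the sets $D_b\cap I_u$. In the first case $\ell_u\ge n_u/(2M_k)$, so $\ell_u\ge m_k$. In the second case $M_0\le2M_k$, so $|D_b|\ge N/(4M_k)$ and $|D_b|\ge m_k$. In both cases, two sets $B_b$ whose indices have the same parity are more than $m_k$ apart.

Let $Z_b:=\sum_{i\in B_b}\nabla_u\varepsilon_i$ and $\tilde Z_b:=\sum_{i\in B_b}(\nabla_u\varepsilon_i)^{[m_k]}$. The $\tilde Z_b$ of one parity depend on disjoint sets of innovations and are therefore independent. By Lemma \ref{lem:basic}, $\sum_b\Var\tilde Z_b\le N\rho_k^2\Theta(0)^2$. By the same lemma, both $\sum_b(Z_b-\tilde Z_b)$ and $|Z-\tilde Z|_2$ have $L^2$-norm at most $\sqrt N\rho_k\Theta(m_k)$. Lemma \ref{lem:trim} now yields
\begin{equation}\label{e:split}
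\|\Phi(\tilde Z)\|_\nu\le C\sqrt N\rho_k\Theta(0),\qquad
\|\Phi(Z)-\Phi(\tilde Z)\|_2\le C\sqrt N\rho_k\Theta(m_k).
\end{equation}

For the first choice of sets, $V_u=\sqrt N\Tr(Z)/\{(M_k-2L)\ell_u\}$, and the denominator is at least $n_u/(4L+2)$. Hence $|V_u|\le CN^{-1/2}\Phi(Z)$. For the second choice, $R_{u,b}=Z_b-|B_b|N^{-1/2}V_u$. Since $\sum_b|B_b|^2\le2N^2/M_0$, we get
\begin{equation}\label{e:resid}
|R_u-Z|_2\le|V_u|\sqrt{2N/M_0}.
\end{equation}
The map $z\mapsto|z^\circ|_2$ is $1$-Lipschitz. So the conditional standard deviation $s_u:=\sqrt N|R_u^\circ|_2/n_u$ of $V_u^*$ is at most $C(N^{-1/2}\Phi(Z)+|V_u|)$.

By \eqref{e:split}, each of $|V_u|$ and $s_u$ is therefore bounded by a sum $a_u+b_u$ of nonnegative variables, independent of the multipliers, with
\[
\|a_u\|_\nu\le C\rho_k\Theta(0),\qquad\|b_u\|_2\le C\rho_k\Theta(m_k).
\]
The same two norm bounds hold for the decomposition $|V_u^*|\le(a_u+b_u)|V_u^*|/s_u$ on $\{s_u>0\}$, because there $V_u^*/s_u$ is conditionally standard normal. Finally,
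\[
\E\max_{u\in\cE_k}(a_u+b_u)\le|\cE_k|^{1/\nu}\max_u\|a_u\|_\nu+|\cE_k|^{1/2}\max_u\|b_u\|_2,
\]
and Lemma \ref{lem:forest} completes the proof.
\end{proof}

The next lemma is the reason for using fewer groups on finer levels. It avoids a logarithmic loss in \eqref{e:w}.

\begin{lem}\label{lem:sum}
For large $N$, and with a constant that may also depend on the sequence $(J_N)$,
\[
\sum_{k=0}^J2^{k(1/2-\vartheta)}\Theta(m_k)\le C\omega_N,\qquad\omega_N:=\sup_{m\ge\sqrt N}\Lambda(J_m)\Theta(m).
\]
\end{lem}
\begin{proof}
For large $N$ we have $\sqrt N\le m_k\le N$ for all $k$, so $\Theta(m_k)\le\omega_N/\Lambda(J_{m_k})$. If $\vartheta\ge1/2$, then $\Lambda(J_N)\le C\Lambda(J_{m_k})$ because $J_m\asymp\log m$, and the claim follows. If $\vartheta<1/2$, let $d:=\sup_m(J_{2m}-J_m)$. Then $J-J_{m_k}\le d\lceil\log_2(N/m_k)\rceil\le d\log_2M_k+C$, so
\[
\frac{2^{k(1/2-\vartheta)}}{\Lambda(J_{m_k})}\le2^{(k-J_{m_k})(1/2-\vartheta)}\le C\,2^{-(J-k)(1/2-\vartheta)}(2L+1+J-k)^d .
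\]
The right-hand side is summable in $J-k$.
\end{proof}

We next treat a fixed number of levels, for which a scalar limit theorem suffices.

\begin{lem}\label{lem:clt}
Let $S_n=\ell_n^{-1/2}\sum_{i=1}^{\ell_n}\sum_{j=1}^ra_{n,i,j}\,\varepsilon_i(t_{n,j})$, where $\ell_n\to\infty$, $r$ is fixed, the points and weights are deterministic, and the weights are uniformly bounded. If $\Var S_n\to\tau^2$, then $S_n\to\mathcal N(0,\tau^2)$ in distribution. In any case, $(S_n^2)$ is uniformly integrable.
\end{lem}
\begin{proof}
By Lemma \ref{lem:basic}, $t\mapsto\varepsilon_0(t)$ is continuous in $L^2$ and so has compact range. Hence the squares of the variables $\varepsilon_i(t)$, and of their conditional expectations, are uniformly integrable. Define $S_n^{[m]}$ by replacing $\varepsilon_i$ with $\varepsilon_i^{[m]}$. For fixed $m$, this is the row sum of a centered $m$-dependent array that satisfies the Lindeberg condition and has a bounded sum of variances. Such a sum converges to $\mathcal N(0,\tau_m^2)$ along any subsequence on which its variance tends to $\tau_m^2$ \citep{orey}; the case $\tau_m=0$ is trivial. Every subsequence has a further one on which these variances converge for all $m$. Lemma \ref{lem:basic} shows that $\sup_n\|S_n-S_n^{[m]}\|_2\to0$ as $m\to\infty$. Thus $\tau_m\to\tau$, and the first claim follows.

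The variances of $S_n$ are bounded. So every subsequence has a further one along which $S_n$ converges in distribution and $\E S_n^2$ converges to the second moment of the limit. This implies uniform integrability of $(S_n^2)$.
\end{proof}

Label the $j$th point from the left in $\cE_k$ by $(k,j)$. Call a subsequence of sample sizes \emph{convergent} if, for every $K$, the following hold along it:
\begin{itemize}
\item the labels occurring in $\cA_K$ and the parent relation among them are eventually constant;
\item the covariance matrix of $(\bar V_u)_{u\in\cA_K}$ converges.
\end{itemize}
Lemmas \ref{lem:forest} and \ref{lem:basic} bound $|\cA_K|$ and give $\|\bar V_u\|_2\le C\rho_k\Theta(0)$ on $\cE_k$. By a diagonal argument, every subsequence contains a convergent one.

Along a convergent subsequence we identify points with their labels. We obtain a countable limiting forest and a centered Gaussian family $(\Gamma_u)$ with the limiting covariances. Put
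\[
T_{\infty,K}:=\max_{t\in\cA_K}\Big|\sum_{u\in\Pi(t)}\Gamma_u\Big|,\qquad T_\infty:=\sup_KT_{\infty,K}.
\]
Since $\E\max_{u\in\cE_k}|\Gamma_u|\le C2^{k/\nu}\rho_k\Theta(0)$, we have, for $K\ge k_0$,
\begin{equation}\label{e:gausstail}
\E T_\infty\le C2^{k_0/\nu}\Theta(0),\qquad\E(T_\infty-T_{\infty,K})\le C\Theta(0)2^{-K(\vartheta-1/\nu)} .
\end{equation}

\begin{lem}\label{lem:fidi}
Fix $K\ge k_0$. Along a convergent subsequence, $(V_u)_{u\in\cA_K}$ converges in distribution to $(\Gamma_u)_{u\in\cA_K}$. The conditional covariance matrix of $(V_u^*)_{u\in\cA_K}$ converges in probability to the covariance matrix of this limit.
\end{lem}
\begin{proof}
Let $u$ have fixed level $k$, so that $M_k\to\infty$ and $\ell_u\to\infty$. Let $Z_b$ be the sums of $\nabla_u\varepsilon_i$ over the groups defining $\hat\theta_u$. By stationarity, Lemma \ref{lem:clt} applies to any choice $b=b_N$, after normalizing by the number of summands. Its proof uses only that the summation indices are distinct, so it covers groups that are not intervals. Hence the variables $Z_b^2/\ell_u$ are uniformly integrable in $b$ and $N$, and a union bound gives $\max_b|Z_b|=o_\PR(\sqrt N)$. Thus $\Tr(Z)=\sum_bZ_b+o_\PR(\sqrt N)$. The fewer than $M_k$ unused indices of $I_u$ contribute $O_\PR(\sqrt{M_k})$, and $(M_k-2L)\ell_u/n_u\to1$. Therefore $V_u=\bar V_u+o_\PR(1)$. The first claim follows from Lemma \ref{lem:clt} and the Cram\'er--Wold device.

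For the second claim, let $Z_{u,b}:=\sum_{i\in D_b\cap I_u}\nabla_u\varepsilon_i$, and define $\tilde Z_{u,b}$ likewise from $(\nabla_u\varepsilon_i)^{[m]}$ with $m=\lfloor N/M_0\rfloor$. As above, the variables $M_0Z_{u,b}^2/N$ are uniformly integrable. So $|Z_u|_2=O_\PR(\sqrt N)$ and $\max_b|Z_{u,b}|=o_\PR(\sqrt N)$. From \eqref{e:resid} and $|R_u^\circ-R_u|_2\le\sqrt L\max_b|R_{u,b}|$ we get $|R_u^\circ-Z_u|_2=o_\PR(\sqrt N)$. Lemma \ref{lem:basic} gives $\max_b\|Z_{u,b}-\tilde Z_{u,b}\|_2=o(\sqrt{N/M_0})$.

It follows that the products $M_0\tilde Z_{u,b}\tilde Z_{u',b}/N$ are uniformly integrable. They are independent within each parity class of $b$, and $M_0\to\infty$. The weak law of large numbers therefore yields
\[
\frac1N\sum_bR^\circ_{u,b}R^\circ_{u',b}=\frac1N\sum_b\E[Z_{u,b}Z_{u',b}]+o_\PR(1).
\]
At most $\min(N,M_0|h|)$ pairs of indices at lag $h$ lie in different blocks. With the summable sequence $\kappa$ of Lemma \ref{lem:basic},
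\[
\Big|\sum_b\E[Z_{u,b}Z_{u',b}]-\Cov\Big(\sum_bZ_{u,b},\sum_bZ_{u',b}\Big)\Big|\le4\sum_{h\in\Z}\min(N,M_0|h|)\kappa(h)=o(N).
\]
Since $N^2/(n_un_{u'})$ is bounded, the conditional covariance of $V_u^*$ and $V_{u'}^*$ equals $\Cov(\bar V_u,\bar V_{u'})+o_\PR(1)$.
\end{proof}

\begin{lem}\label{lem:anti}
Under (H4), the distribution function $F$ of $T_\infty$ is continuous, vanishes at $0$, and is strictly increasing on $[0,\infty)$.
\end{lem}
\begin{proof}
We first show that some path sum of the $\Gamma_u$ is nondegenerate. We have $\sigma(t)=\lim_nn^{-1/2}\|\sum_{i=1}^n\varepsilon_i(t)\|_2$, so Lemma \ref{lem:basic} gives $|\sigma(t)-\sigma(s)|\le\Theta(0)|t-s|^\vartheta$. The set $\cA_K$ meets every cell of level $K$. For a large fixed $K$, it therefore contains a point $t=t_N$ with $\sigma(t)\ge\sigma(t_0)/2$. Along a further subsequence the label of this point is constant.

Let $Y:=N^{-1/2}\sum_{j=1-N}^{2N}\varepsilon_j(t)$, so that $\Var Y\le3\Theta(0)^2$. Uniformly in $s$ and in $1\le i\le N$,
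\[
\big|\sqrt N\Cov(\varepsilon_i(s),Y)-\sigma(s,t)\big|\le\sum_{|h|>N}\kappa(h)\to0 .
\]
Thus $\Cov(\bar V_u,Y)=\nabla_u\sigma(\cdot,t)+o(1)$, whatever the set $I_u$ is. By \eqref{e:telescope}, the covariance of $\sum_{u\in\Pi(t)}\bar V_u$ with $Y$ is $\sigma^2(t)+o(1)$. The Cauchy--Schwarz inequality gives
\[
\Var\Big(\sum_{u\in\Pi(t)}\Gamma_u\Big)\ge\frac{(\sigma(t_0)/2)^4}{3\Theta(0)^2}>0 .
\]
Consequently $F(0)=0$, and $F(x)<1$ for all $x$. By \eqref{e:gausstail}, $F(x)\to1$ as $x\to\infty$.

Now let $x>0$ and $x_k:=x/\{(k+1)(k+2)\}$, so that $\sum_kx_k\le x$. For a centered Gaussian vector, the probability of a symmetric rectangle is at least the product of its marginal probabilities \citep{sidak}. Hence
\[
F(x)\ge\prod_k\prod_{u\in\cE_k}\PR(|\Gamma_u|\le x_k).
\]
Each factor is positive. By Markov's inequality, the complementary probabilities sum to at most $C\Theta(0)^\nu\sum_k2^k(\rho_k/x_k)^\nu<\infty$. So $F(x)>0$.

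Gaussian measures are log-concave \citep{borell}. Therefore the distribution function of each $T_{\infty,K}$ is log-concave, and so is their pointwise limit $F$. Being finite and concave on $(0,\infty)$, $\log F$ is continuous there. It is also nondecreasing and does not attain its supremum, so it is strictly increasing.
\end{proof}

\subsection{Proof: Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}
Take any sequence of deterministic patterns with $n_*\ge cN$, and any convergent subsequence. Let $T_N:=\sqrt N\max_{t\in\cT_N}|\tilde\mu(t)-\mu(t)|$. For $K\ge k_0$, let $T_{N,K}$ and $T^*_{N,K}$ be the maxima defining $T_N$ and $T_N^*$, restricted to $\cA_K$. The points of level at most $K$ on any path form the path of a point of $\cA_K$. Hence
\[
0\le T_N-T_{N,K}\le\sum_{k=K+1}^J\max_{u\in\cE_k}|V_u|,
\]
and similarly for $T_N^*$, with levels up to $J/2$. By \eqref{e:grid} we have $\omega_N\to0$. Lemmas \ref{lem:max} and \ref{lem:sum} thus give
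\[
\limsup_N\ \E\big[(T_N-T_{N,K})+(T_N^*-T^*_{N,K})\big]\le C\Theta(0)2^{-K(\vartheta-1/\nu)} .
\]

For fixed $K$, Lemma \ref{lem:fidi} shows that $T_{N,K}\to T_{\infty,K}$ in distribution. The $V_u^*$ are conditionally centered Gaussian, so the lemma also shows that the conditional law of $T^*_{N,K}$ converges in probability to the law of $T_{\infty,K}$, in the bounded Lipschitz metric. Letting $K\to\infty$ and using \eqref{e:gausstail}, we obtain the same two statements for $T_N$ and $T_N^*$, with limit $T_\infty$. By Lemma \ref{lem:anti},
\begin{equation}\label{e:qconv}
\hat q_{1-\alpha}\to q_\infty:=F^{-1}(1-\alpha)\quad\text{in probability}.
\end{equation}

The interpolant of $\mu$ differs from $\mu$ by at most $H2^{-\gamma J}$. Therefore
\begin{equation}\label{e:interp}
T_N\le\sqrt N|\tilde\mu-\mu|_\infty\le T_N+H\sqrt N2^{-\gamma J},
\end{equation}
and the last term tends to zero by \eqref{e:grid}. Since $F$ is continuous, the coverage probability $\PR(\sqrt N|\tilde\mu-\mu|_\infty\le\hat q_{1-\alpha})$ tends to $F(q_\infty)=1-\alpha$. Markov's inequality and \eqref{e:gausstail} give $q_\infty\le C2^{k_0/\nu}\Theta(0)/\alpha$. As $\Theta(0)>0$ by (H4), the bound on $\hat q_{1-\alpha}$ follows with $C_0:=2C2^{k_0/\nu}/\alpha$.

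Every subsequence contains a convergent one, so both limits hold along the full sequence. The sequence of patterns was arbitrary, so they hold uniformly over patterns with $n_*\ge cN$. Finally, by (H3), conditioning on the indicators at the grid points does not change the law of the noise, and $\PR(n_*\ge cN)\to1$. This gives the unconditional statements.
\end{proof}

\subsection{Lemmas about moments and trimmed sums}\label{sec:aux}

The first lemma is standard; see \citet{wu} and \citet{liu:lin}. We include the proof because we need arbitrary weights.

\begin{lem}\label{lem:basic}
Let $\xi_i=g(\mathcal F_i)$ be centered and square integrable, with $d(j):=\|\xi_j-\xi_j'\|_2$. For every finitely supported deterministic sequence $a$ and every $m\ge0$,
\[
\Big\|\sum_ia_i(\xi_i-\xi_i^{[m]})\Big\|_2\le|a|_2\sum_{j\ge m}d(j),\qquad
\Big\|\sum_ia_i\xi_i^{[m]}\Big\|_2\le|a|_2\sum_{j<m}d(j).
\]
If $\bar\xi_i$ is a second such sequence with coefficients $\bar d$, then $|\Cov(\xi_0,\bar\xi_h)|\le\sum_{j\ge0}d(j)\bar d(j+h)$ for $h\ge0$. In particular, $\kappa(h):=\sup_{s,t}|\Cov(\varepsilon_0(s),\varepsilon_h(t))|$ satisfies $\sum_{h\in\Z}\kappa(h)\le2\Theta(0)^2$.
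\end{lem}
\begin{proof}
Let $\Delta_{i,j}:=\xi_i^{[j+1]}-\xi_i^{[j]}$. By martingale convergence, $\xi_i=\sum_{j\ge0}\Delta_{i,j}$ in $L^2$. We have $\Delta_{j,j}=\E[\xi_j-\xi_j'\mid\eta_0,\dots,\eta_j]$, so $\|\Delta_{i,j}\|_2\le d(j)$ by stationarity. The variable $\Delta_{i,j}$ is a function of $(\eta_r)_{r\ge i-j}$ and has conditional mean zero given $(\eta_r)_{r>i-j}$. Two such variables, for the same or different filters, are therefore orthogonal unless their values of $i-j$ agree. This gives the covariance bound, and also $\|\sum_ia_i\Delta_{i,j}\|_2\le|a|_2d(j)$. Summing the latter over $j$ proves the two norm bounds.
\end{proof}

The second lemma shows that trimming raises the order of integrability. Its proof uses truncation in the manner of \citet{fuk}.

\begin{lem}\label{lem:trim}
Let $M\ge2L+1$.
\begin{itemize}
\item[i)] The map $z\mapsto|z^\circ|_2$ is $1$-Lipschitz on $\R^M$, and
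\[
|\Phi(z)-\Phi(\tilde z)|\le\Big|\sum_b(z_b-\tilde z_b)\Big|+(2L+1)|z-\tilde z|_2 .
\]
\item[ii)] Let $Z_1,\dots,Z_M$ be centered with $\sum_b\Var Z_b\le\tau^2$. Suppose that the variables with odd index are independent, and likewise those with even index. Then $\|\Phi(Z)\|_\nu\le C\tau$.
\end{itemize}
\end{lem}
\begin{proof}
i) The number $|z^\circ|_2$ is the distance from $z$ to the set of vectors with at most $L$ nonzero entries. The number $\Tr(z)$ is $\sum_bz_b$ minus $2L$ order statistics, each of which is $1$-Lipschitz.

ii) We may assume $\tau>0$. Put $r:=L/2+1$, let $y\ge\tau$, and let $\bar Z_b$ be $Z_b$ clipped to $[-y,y]$. If more than $L$ of the $|Z_b|$ exceed $y$, then $r$ of them have indices of the same parity. By independence and Chebyshev's inequality, this has probability at most $2(\tau/y)^{2r}$. Otherwise $\Tr(Z)=\Tr(\bar Z)$ and $|Z^\circ|_2\le|\bar Z|_2$, so that
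\[
\Phi(Z)\le\Big|\sum_b\bar Z_b\Big|+2Ly+|\bar Z|_2 .
\]
Note that $\sum_b|\E\bar Z_b|\le\tau^2/y\le y$ and $\sum_b\E\bar Z_b^2\le y^2$.

For independent centered $Y_b$ with $|Y_b|\le h$ and $\sum_b\Var Y_b\le s^2$, the inequality of \citet{bennett} implies
\[
\PR\Big(\Big|\sum_bY_b\Big|\ge rh\Big)\le2\Big(\frac{es^2}{rh^2}\Big)^r .
\]
We apply this within each parity class twice: to $\bar Z_b-\E\bar Z_b$ with $(h,s^2)=(2y,\tau^2)$, and to $\bar Z_b^2-\E\bar Z_b^2$ with $(h,s^2)=(y^2,y^2\tau^2)$. Outside an event of probability $C(\tau/y)^{2r}$, we get $|\sum_b\bar Z_b|\le(4r+1)y$ and $|\bar Z|_2^2\le(2r+1)y^2$. Thus $\PR(\Phi(Z)>Cy)\le C(\tau/y)^{L+2}$ for all $y\ge\tau$. As $\nu<L+2$, integrating this bound proves the claim.
\end{proof}

\subsection{Proof: Theorem \ref{thm:sharp}}

\begin{proof}
\textit{i) implies ii).} For $J=J_N^\circ$ we have $\sqrt N2^{-\gamma J}\le1$. Moreover, $\Lambda(J_m^\circ)\Theta(m)$ is at most a constant times $v(m)/w(m)$, so $\omega_N$ is bounded uniformly over the class. Condition on the indicators. By \eqref{e:interp} and Lemma \ref{lem:max},
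\[
\sqrt N\,\E|\tilde\mu-\mu|_\infty\le1+C\sum_{k=k_0}^J\beta_k .
\]
This is bounded uniformly over $\mathcal M_N(v)$, by Lemma \ref{lem:sum} and because $\nu>1/\vartheta$.

\textit{ii) implies iii).} By Markov's inequality, the band $\tilde\mu\pm A_0N^{-1/2}$ has the required coverage for a sufficiently large constant $A_0$.

\textit{iii) implies i).} For $\vartheta>1/2$, statement i) always holds. So let $\vartheta\le1/2$ and suppose that $\limsup_mv(m)/w(m)=\infty$. We use Le Cam's method of comparing one model with a mixture. All curves below are fully observed. Fix an integer $\lambda\ge2$ with
\[
e_\lambda:=1/\lambda+e^{-\lambda/2}<1-2\alpha,
\]
and fix any $A>0$. For a large integer $m$, let $N:=\lfloor m/\lambda^2\rfloor$, and let $j$ be the largest integer with $2^{\gamma j}\le\sqrt N/A$. Constants $C'$ may depend on $A,\lambda,\gamma,\vartheta$, but not on $m$.

\textit{Step 1: a bump.} Let $\psi_k(x):=(1-2^k\operatorname{dist}(x,\Z))_+$ and
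\[
\varphi:=a\sum_{k=0}^j2^{k(1/2-\vartheta)}\psi_k,\qquad a:=\frac A{\sqrt N\Lambda(j)}\le\frac{C'w(m)}{\sqrt m}.
\]
Then $\varphi(0)=A/\sqrt N$. Since $|\psi_k(x)-\psi_k(y)|\le\min(1,2^k|x-y|)\le2^{k\gamma}|x-y|^\gamma$, the $\gamma$-H\"older constant of $\varphi$ is at most $2^{j\gamma}\varphi(0)\le1$. Let $U$ be uniform on $[0,1]$. For each $t$, the variable $\psi_k(t-U)$ is nonzero with probability at most $2^{1-k}$. Hence $\|\varphi(t-U)\|_2\le Ca$ and, because $0<\vartheta<1$,
\begin{equation}\label{e:bump}
\|\varphi(t-U)-\varphi(s-U)\|_2\le2a\sum_{k\ge0}2^{-k\vartheta}\min(1,2^k|t-s|)\le Ca|t-s|^\vartheta .
\end{equation}

\textit{Step 2: the models.} Let $\eta_i=(B_i,S_i,U_i,\zeta_i)$ have independent components, where $B_i$ is Bernoulli$(\lambda/m)$, $U_i$ is uniform on $[0,1]$, and $S_i,\zeta_i$ are symmetric signs. Put $\xi_i(t):=S_r\varphi(t-U_r)$, where $r$ is the largest index in $(i-m,i]$ with $B_r=1$. If there is no such index, put $\xi_i:=0$. With $\sigma_0:=v(0)/4$, consider
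\begin{align*}
P_0&:\quad\mu=0, &&\varepsilon_i=\sigma_0\zeta_i+\xi_i;\\
P_{s,x}&:\quad\mu=s\varphi(\cdot-x), &&\varepsilon_i=\sigma_0\zeta_i\qquad(s=\pm1,\ x\in[0,1]).
\end{align*}
In all of these models the noise is centered, continuous and bounded by $\sigma_0+1$. Its long-run variance is at least $\sigma_0^2$.

The term $\sigma_0\zeta_i$ contributes at most $v(0)/2$ to $\delta(0)$, and nothing at other lags. For $i\ge m$ we have $\xi_i=\xi_i'$. For $0\le i<m$ the two agree unless $B_0=1$ or $B_0'=1$, which has probability at most $2\lambda/m$. Given all the Bernoulli variables, each of $\xi_i$ and $\xi_i'$ is either zero or distributed as $S_0\varphi(\cdot-U_0)$. By Step 1, the coefficients \eqref{e:delta} of $(\xi_i)$ are thus at most $Ca\sqrt{\lambda/m}$, and their sum is at most $Ca\sqrt{\lambda m}\le C'w(m)$. For infinitely many $m$ this is at most $v(m)/2$. Since $v$ is nonincreasing and the coefficients vanish from lag $m$ on, all the above models belong to $\mathcal M_N(v)$ for those $m$.

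\textit{Step 3: the comparison.} Consider the event that $B_2=\dots=B_N=0$ and that $B_r=1$ for some $r\in(N-m,1]$. Its probability is at least $1-e_\lambda$. On this event, $\xi_1=\dots=\xi_N$ is a single bump with uniformly distributed sign and location. Conditionally on the event, the law of the sample under $P_0$ is therefore the mixture $Q$ of the laws $P_{S,U}$ over a uniform pair $(S,U)$. So the total variation distance between $Q$ and the law of the sample under $P_0$ is at most $e_\lambda$.

Let $\mathcal C_N$ have the coverage property in iii). Draw $(S,U)$, and then a sample from $P_{S,U}$. The band contains $S\varphi(\cdot-U)$ with probability at least $1-\alpha-o(1)$. It contains the zero function with probability at least $1-\alpha-e_\lambda-o(1)$. If it contains both, its width is at least $A/\sqrt N$. Hence
\[
\limsup_{N\to\infty}\sup_{\mathcal M_N(v)}\PR\big(\operatorname{width}(\mathcal C_N)\ge AN^{-1/2}\big)\ge1-2\alpha-e_\lambda>0 .
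\]
The right-hand side does not depend on $A$, so iii) fails. Only models from the subclass named in the theorem were used.
\end{proof}

\subsection{Proofs: Comparison with the available-case mean}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Conditions (H2) and (H4) are immediate. Condition (H3) holds with $c=1/4$, by Hoeffding's inequality and a union bound over the grid. Fix $r$. For large $N$, the grid contains $2^{-1},\dots,2^{-r}$, and for $j\le r$,
\[
\sqrt N\big(\hat\mu(2^{-j})-\mu(2^{-j})\big)=\frac1{\sqrt N}\sum_{i=1}^N\zeta_i+\frac1{\sqrt N}\sum_{i=1}^N(2B_{i,j}-1)\zeta_i+o_\PR(1).
\]
By the multivariate central limit theorem, these $r$ variables converge jointly to $(Y_0+Y_j)_{j\le r}$, where $Y_0,\dots,Y_r$ are independent standard normals. As $r\to\infty$, $\max_{j\le r}|Y_0+Y_j|\to\infty$ almost surely. This proves the divergence. A band that contains both $\hat\mu$ and $\mu$ on the grid has width at least $\max_{\cT_N}|\hat\mu-\mu|$, which gives the last claim.
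\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Here constants may depend on the model, but not on $k_0$. Conditions (A), (C) and (D) give $\delta(i)=O(\chi^i)$. Together with (B) and (E), this yields (H1), (H2), (H4) and admissibility of the grid.

For (H3), let $\xi_i:=O_i(s)O_i(t)-\E[O_0(s)O_0(t)]$. By (C), its dependence coefficients are $O(\chi^i)$, uniformly in $s,t$. With $m=\lceil\sqrt N\rceil$, Lemma \ref{lem:basic} gives $\|\sum_{i=1}^N(\xi_i-\xi_i^{[m]})\|_2\le C\sqrt N\chi^m$. The $\xi_i^{[m]}$ are bounded by one and are independent within each residue class modulo $m$. By the inequalities of Chebyshev and Hoeffding, $\PR(|\sum_{i=1}^N\xi_i|>xN)$ decays faster than any power of $N$, for each $x>0$. A union bound gives
\begin{equation}\label{e:pairs}
\max_{s,t\in\cT_N}\Big|\frac{|I(s)\cap I(t)|}N-\E[O_0(s)O_0(t)]\Big|\to0\quad\text{in probability}.
\end{equation}
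Taking $s=t$ proves (H3) with $c=\min_t\pi(t)/2$.

By (B), (D) and Lemma \ref{lem:basic}, $\|O_0(t)-O_0(s)\|_2\le C|t-s|^\vartheta$. The covariance bound of that lemma, applied to increments, shows that the lag-$h$ covariances of $\varepsilon$ and of $O$ are $\vartheta$-H\"older in each argument, with constants summable in $h$. Independence of the two sequences gives
\[
\Cov(W(s),W(t))=\Cov(\bar W(s),\bar W(t))+\frac{\mu(s)\mu(t)}{\pi(s)\pi(t)}\sum_{h\in\Z}\Cov(O_0(s),O_h(t)).
\]
Both covariance functions are thus H\"older continuous, so both Gaussian processes have continuous versions. The last term is a positive semidefinite kernel. Adding an independent centered Gaussian vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{anderson}. Applying this on finite sets of arguments and using continuity gives $\bar q_{1-\alpha}\le q^{\rm BK}_{1-\alpha}$.

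For the final claim, take $k_0$ so large that $\E[O_0(s)O_0(t)]\ge3\pi(t)/4$ whenever $|s-t|\le2^{-k_0}$. Note that $n_*^2/(2N)\le\hat N(t)/2$ on the grid. By \eqref{e:pairs}, with probability tending to one, any two grid points in one cell of level $k_0$ are linked. The roots are then exactly the points $j2^{-k_0}$, $0\le j<2^{k_0}$. For two such roots $s,t$, the covariance of $\bar V_s$ and $\bar V_t$ given the indicators is
\[
\frac{N^2}{\hat N(s)\hat N(t)}\sum_{h\in\Z}\Cov(\varepsilon_0(s),\varepsilon_h(t))\,\frac1N\sum_{i:\,1\le i,\,i+h\le N}O_i(s)O_{i+h}(t).
\]
By the ergodic theorem and dominated convergence, this tends to \eqref{e:Wbar} almost surely.

Every subsequence has a further one along which \eqref{e:pairs} holds almost surely. Fix a realization of the indicators for which all these limits hold, and apply Section \ref{sec:proofmain} to it. Along every convergent subsequence, $T_{\infty,k_0}$ has the law of $\max_j|\bar W(j2^{-k_0})|$. By \eqref{e:gausstail} and continuity of $\bar W$, the L\'evy distance between the laws of $T_\infty$ and $|\bar W|_\infty$ is bounded by a deterministic number that tends to zero as $k_0\to\infty$.

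The distribution function of $|\bar W|_\infty$ is log-concave. As in Lemma \ref{lem:anti}, it is therefore strictly increasing wherever it takes values in $(0,1)$. Hence $|q_\infty-\bar q_{1-\alpha}|\le\epsilon/2$ for all such subsequences, once $k_0$ is large. By \eqref{e:qconv}, the conditional probability of $|\hat q_{1-\alpha}-\bar q_{1-\alpha}|>\epsilon$ tends to zero. Integrating over the indicators completes the proof.
\end{proof}

\end{document}
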